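\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newcommand{\X}{\mathscr{X}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textit{Proof of #1.}}\ }

\title{Limited attention and models of choice:\\ Direct proofs of the equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For choice functions defined on all nonempty subsets of a finite set, \citet{CP} match shortlisting, temptation and conspicuity, rationality, and list rationality with four forms of limited attention.
This note gives short, self-contained proofs of all four equivalences.
Each representation is built directly from another, and no axiomatic characterization is invoked.
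In particular, the temptation representation comes from an explicit formula, which breaks the ties of an additive rule.
\end{abstract}

\section*{Introduction}

In the model of \citet{MNO}, a decision maker (DM) notices part of a menu and takes the best item she has noticed.
\citet{CP} show that several procedures, which were proposed for other reasons, are exactly what this model becomes under suitable restrictions on attention.
Their main result consists of four theorems.
The first concerns shortlisting \citep{Y}, the second temptation \citep{RS} and conspicuity \citep{KMS}, the third ordinary maximization, and the fourth list rationality \citep{Y}.

Their proofs pass through behavioral axioms.
Typically, a relation is read off the choice data and shown to be asymmetric or acyclic, and an earlier characterization theorem then supplies the representation.
A complete argument therefore includes the proofs of those theorems.

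In this note I prove the four theorems, with the same hypotheses, from the definitions alone.
Most of the saving is in the second and the fourth.
In the second, I set temptation equal to minus utility, so that the additive self-control rule is indifferent among all the items of any menu.
A perturbation of that rule then breaks the ties in whatever way the most tempting item requires.
In the fourth, I use one order as both list and preference.
The restriction on attention is then half of the recursion that defines list rationality, and what remains is a single induction.

\textit{Related literature.--}
The statements are those of \citet{CP}, and the equivalence between conspicuity and salient attention is due to \citet{GPW}.
Several ingredients are also borrowed.
Lower contour sets serve as consideration sets in \citet{MNO}, and in both papers just mentioned.
The idea that temptation can be taken to oppose preference belongs to \citet{RS}, and the additive rule is that of \citet{GP}.
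Ranking items by repeatedly removing the chosen one is a textbook device, as is making a Lipschitz function monotone by adding a steep linear one.
The proof of Theorem~\ref{T1} adapts the classical method of recovering a relation from binary menus \citep{Sen,Schwartz}.
It shortens the argument of \citet[Lemma 3]{CP}, who verify Sen's axioms and then quote his characterization.
My comparisons below are with the proofs of Carpentiere and Petralia and with the list of results they import.
I have not compared my steps with the original proofs of those imported results.

Section~\ref{S1} fixes notation and records three elementary facts.
Section~\ref{S2} presents the models and the theorems, and Section~\ref{S3} concludes.
The Appendix contains the proofs.

\section{Preliminaries}\label{S1}

Throughout, $X$ is a finite nonempty set, and $\X$ is the family of its nonempty subsets, called \textsl{menus}.
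A \textsl{choice function} $c$ assigns an item $c(A)\in A$ to every menu $A$.
A \textsl{choice correspondence} $\Gamma$ assigns to it a nonempty set $\Gamma(A)\subseteq A$.
I write $xy$ for $\{x,y\}$ and $A\setminus x$ for $A\setminus\{x\}$.
A condition that evaluates $c$ or $\Gamma$ at $A\setminus x$ is imposed only when this set is nonempty.

For a \textsl{strict partial order} $\succ$, that is, an asymmetric and transitive relation, $\max(A,\succ)$ is the set of those $y\in A$ such that no $x\in A$ has $x\succ y$.
It is nonempty because $A$ is finite.
The symbol $\rhd$ always denotes a strict linear order on $X$, and $x\unrhd y$ means $x\rhd y$ or $x=y$.
The top and bottom items of $A$ are $\max(A,\rhd)$ and $\min(A,\rhd)$.
An equation $a=\argmax_{x\in A}f(x)$ asserts that $a$ is the only maximizer.

\begin{definition}
A choice function $c$ is \textsl{rationalizable} if some $\rhd$ satisfies $c(A)=\max(A,\rhd)$ for all $A\in\X$.
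A pair $(\Gamma,\rhd)$, with $\Gamma$ a choice correspondence, \textsl{explains} $c$ if $c(A)=\max(\Gamma(A),\rhd)$ for all $A\in\X$.
\end{definition}

Given $c$ and $\rhd$, put
\[
\Gamma_\rhd(A)=\{x\in A: c(A)\unrhd x\}.
\]
By construction, $(\Gamma_\rhd,\rhd)$ explains $c$, and
\begin{equation}\label{E1}
c(B\setminus x)=c(B)\quad\Longrightarrow\quad\Gamma_\rhd(B\setminus x)=\Gamma_\rhd(B)\setminus x.
\end{equation}
In the other direction, the top item of a set stays on top when a different item is removed.
So every pair $(\Gamma,\rhd)$ that explains $c$ satisfies
\begin{equation}\label{E2}
x\neq c(B)\ \text{ and }\ \Gamma(B\setminus x)=\Gamma(B)\setminus x\quad\Longrightarrow\quad c(B\setminus x)=c(B).
\end{equation}
The third fact provides the utility functions needed later.
It assumes no consistency of choice.

\begin{lemma}\label{L}
For any choice function $c$ and any menu $Z$, there is an injective $U\colon X\to\mathbb R$ with the following property.
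For each menu $A\subseteq Z$, some menu $B$ satisfies $A\subseteq B\subseteq Z$ and $c(B)=\argmax_{x\in A}U(x)$.
\end{lemma}

\section{Limited attention}\label{S2}

The general model asks only that overlooked items have no effect on what is noticed.

\begin{definition}[\citealp{MNO}]
A choice correspondence $\Gamma$ is an \textsl{attention filter} if $\Gamma(B\setminus x)=\Gamma(B)$ whenever $x\in B\setminus\Gamma(B)$.
A \textsl{choice with limited attention} is a choice function explained by a pair $(\Gamma,\rhd)$ in which $\Gamma$ is an attention filter.
\end{definition}

The four theorems below are numbered as in \citet{CP}.

\subsection{Optimal limited attention}

The first specification describes a DM who looks at the items that are cheapest to examine.

\begin{definition}[\citealp{CP}]\label{Dopt}
A choice correspondence $\Gamma$ is an \textsl{optimal attention filter} if, for every menu $B$ and every $x\in B$,
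\begin{itemize}
\item[(a)] $\Gamma(B\setminus x)\subseteq\Gamma(B)$ whenever $x\notin\Gamma(B)$;
\item[(b)] $y\in\Gamma(B)$ whenever $y\in\Gamma(xy)\cap\Gamma(B\setminus x)$;
\item[(c)] $\Gamma(B)\setminus x\subseteq\Gamma(B\setminus x)$.
\end{itemize}
A \textsl{choice with optimal limited attention} is a choice function explained by such a $\Gamma$ together with some $\rhd$.
\end{definition}

\begin{definition}[\citealp{Y}]
A choice function $c$ is a \textsl{shortlisting} if some strict partial order $\succ$ and some $\rhd$ satisfy $c(A)=\max(\max(A,\succ),\rhd)$ for all $A\in\X$.
\end{definition}

\begin{theorem}\label{T1}
The shortlistings are exactly the choices with optimal limited attention.
In fact, the maps $A\mapsto\max(A,\succ)$, with $\succ$ a strict partial order, are exactly the optimal attention filters.
\end{theorem}

Thus the two procedures have the same first stages, and the proof need not mention $c$ or $\rhd$.
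Conditions (b) and (c) make attention depend only on binary menus.
Condition (a), applied to a menu of three items, gives transitivity.

\subsection{Salient limited attention}

In the second specification, only the chosen item and the worst item of a menu can affect whether other items are noticed.

\begin{definition}[\citealp{GPW}]\label{Dsal}
A pair $(\Gamma,\rhd)$ is \textsl{salient} if $\Gamma(B\setminus x)=\Gamma(B)\setminus x$ for every menu $B$ and every $x\in B$ other than $\min(B,\rhd)$ and $\max(\Gamma(B),\rhd)$.
A \textsl{choice with salient limited attention} is a choice function explained by a salient pair.
\end{definition}

It corresponds to two models in which one item sets the standard for evaluating the others.

\begin{definition}[\citealp{RS}]\label{Dtem}
A \textsl{general-temptation representation} of $c$ consists of functions $u,v\colon X\to\mathbb R$ and $W\colon\mathbb R^2\to\mathbb R_+$, with $W$ strictly increasing in each argument, such that
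\[
c(A)=\argmax_{x\in A}W\Big(u(x),\,v(x)-\max_{y\in A}v(y)\Big)\qquad\text{for all }A\in\X.
\]
\end{definition}

\begin{definition}[\citealp{KMS}]
A \textsl{conspicuity based endogenous reference representation} of $c$ consists of a strict linear order $\gg$ on $X$ and injective functions $U_z\colon X\to\mathbb R$, one for each $z\in X$, such that
\[
c(A)=\argmax_{x\in A}U_{\max(A,\gg)}(x)\qquad\text{for all }A\in\X.
\]
\end{definition}

\begin{theorem}\label{T2}
For a choice function $c$, each of these statements implies the other two:
\begin{itemize}
\item[\rm(i)] $c$ has a general-temptation representation;
\item[\rm(ii)] $c$ has a conspicuity based endogenous reference representation;
\item[\rm(iii)] $c$ is a choice with salient limited attention.
\end{itemize}
\end{theorem}

The delicate implication is from (ii) to (i), because one increasing function $W$ must reproduce $n=|X|$ unrelated utilities.
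Number the items $1,\dots,n$, starting from the most conspicuous, and take $u(x)=x$ and $v(x)=-x$.
In a menu whose most conspicuous item is $z$, item $x$ is evaluated at the point $(s,t)=(x,z-x)$.
The whole menu therefore lies on the line $s+t=z$, and different values of $z$ give different lines.
We can thus interpolate each $U_z$ on its own line, and then add a large multiple of $s+t$.
This makes the function increasing without changing any comparison within a menu.

The proof also keeps track of the preference.
Starting from any salient pair $(\Gamma,\rhd)$ that explains $c$, it produces a utility $u$ that represents $\rhd$, and an order $\gg$ that reverses $\rhd$.

If the worst item loses its special status, we are back to ordinary maximization.

\begin{definition}[\citealp{CP}]
A pair $(\Gamma,\rhd)$ is \textsl{selective} if $\Gamma(B\setminus x)=\Gamma(B)\setminus x$ for every menu $B$ and every $x\in B$ other than $\max(\Gamma(B),\rhd)$.
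A \textsl{choice with selective salient limited attention} is a choice function explained by a selective pair.
\end{definition}

\begin{theorem}\label{T3}
The rationalizable choice functions are exactly the choices with selective salient limited attention.
\end{theorem}

\subsection{Competitive limited attention}

In the last specification, whether the best item is noticed is decided by a contest with the item that would be chosen in its absence.

\begin{definition}[\citealp{CP}]\label{Dcom}
A pair $(\Gamma,\rhd)$ is \textsl{competitive} if
\begin{itemize}
\item[(a)] $\Gamma$ is an attention filter;
\item[(b)] whenever $|A|\geq2$, $y=\max(A,\rhd)$, and $x=\max(\Gamma(A\setminus y),\rhd)$, we have
\[
y\in\Gamma(A)\iff y\in\Gamma(xy).
\]
\end{itemize}
A \textsl{choice with competitive limited attention} is a choice function explained by a competitive pair.
\end{definition}

\begin{definition}[\citealp{Y}]
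The order $\rhd$ \textsl{list rationalizes} $c$ if $c(A)=c(xy)$ whenever $|A|\geq2$, $y=\max(A,\rhd)$, and $x=c(A\setminus y)$.
A choice function is \textsl{list rational} if some order list rationalizes it.
\end{definition}

\begin{theorem}\label{T4}
The list rational choice functions are exactly the choices with competitive limited attention.
In fact, $\rhd$ list rationalizes $c$ if and only if, for some $\Gamma$, the pair $(\Gamma,\rhd)$ is competitive and explains $c$.
\end{theorem}

The recursion $c(A)=c(xy)$ says two things.
First, $y$ wins in $A$ exactly when it wins in $xy$, and this is condition (b).
Second, if $y$ loses, then it can be removed without changing the choice.
This follows from condition (a) for the top item.
Conversely, an induction extends it to every item ranked above $c(A)$.

Table~\ref{Tab} sets the tools used by \citet{CP} beside those used here.

\begin{table}[ht]
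\centering\small
\begin{tabular}{|c|p{7.6cm}|p{3.6cm}|}
\hline
Theorem & Tools in the original proof & Tools used here\\
\hline
\ref{T1} & Acyclicity characterization of shortlisting \citep{Y} & Menus of two and three items\\
\hline
\ref{T2} & Characterization of temptation \citep{RS}; characterization of salience and an acyclicity lemma \citep{GPW}; a proof that the two axioms agree & Lemma~\ref{L} and formula \eqref{EW}\\
\hline
\ref{T3} & Characterization by contraction consistency; reduction to minimal violations & Lemma~\ref{L}\\
\hline
\ref{T4} & Characterizations of list rationality \citep{Y} and of limited attention \citep{MNO}; three lemmas on maximal filters; a minimal counterexample & One induction\\
\hline
\end{tabular}
\caption{The ingredients of the two sets of proofs.}\label{Tab}
\end{table}

\section{Concluding remarks}\label{S3}

The four equivalences do not depend on knowing the axioms of any of the models.
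Theorem~\ref{T1} is a statement about consideration sets alone.
The other three come down, through \eqref{E1} and \eqref{E2}, to asking which items can be removed from a menu without changing the choice.

The characterizations that I have bypassed keep their own role, since they let an analyst test a model without first guessing an order.
I have not reproved them, nor the results of \citet{CP} on identification and on the intersections of the subclasses.

\section*{Appendix: proofs}

\proofof{Lemma~\ref{L}}
Put $B_1=Z$, and for $i=1,\dots,|Z|$ put $x_i=c(B_i)$ and $B_{i+1}=B_i\setminus x_i$.
Set $U(x_i)=-i$, and give the items outside $Z$ distinct positive values.
If $x_i$ maximizes $U$ on $A\subseteq Z$, then $A$ contains none of $x_1,\dots,x_{i-1}$.
Hence $A\subseteq B_i$, and we take $B=B_i$.\qed

\proofof{Theorem~\ref{T1}}
It suffices to show that $\Gamma=\max(\cdot,\succ)$ for some strict partial order $\succ$ if and only if $\Gamma$ satisfies Definition~\ref{Dopt}.

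\textit{\textbf{Only if part.}}
An item that is undominated in two menus is undominated in their union, which gives (b).
An undominated item stays so when another item is removed, which gives (c).
For (a), let $x\in B\setminus\Gamma(B)$, and pick $w\in B\setminus x$ with $w\succ x$.
If $y\in\Gamma(B\setminus x)$, then $w\succ y$ fails.
By transitivity $x\succ y$ fails too, and so $y\in\Gamma(B)$.

\textit{\textbf{If part.}}
Let $x\succ y$ mean that $y\notin\Gamma(xy)$.
This relation is asymmetric, since $\Gamma(xy)$ is nonempty.
For $y\in A$ we have
\[
y\in\Gamma(A)\iff y\in\Gamma(xy)\text{ for all }x\in A.
\]
To go from left to right, shrink $A$ to $xy$ one item at a time, using (c).
To go from right to left, start from $y\in\Gamma(\{y\})$ and add the other items of $A$ one at a time, using (b).
Therefore $\Gamma(A)=\max(A,\succ)$.

Finally, let $x\succ y\succ z$.
The three items are distinct by asymmetry, and $\Gamma(xyz)=\{x\}$.
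Removing $y$ and using (a), we get $\Gamma(xz)\subseteq\{x\}$, that is, $x\succ z$.\qed

\proofof{Theorem~\ref{T2}}
(i)$\Rightarrow$(iii).
Choose $\rhd$ so that $v(x)<v(y)$ implies $x\rhd y$, breaking ties arbitrarily.
Then $\min(B,\rhd)$ maximizes $v$ on each menu $B$.
Let $x\in B$ differ from $\min(B,\rhd)$ and from $c(B)$.
Removing $x$ preserves the maximum of $v$, and hence the value of every remaining item in Definition~\ref{Dtem}.
Since $c(B)$ remains, $c(B\setminus x)=c(B)$.
By \eqref{E1}, the pair $(\Gamma_\rhd,\rhd)$, which explains $c$, is salient.

\smallskip
(iii)$\Rightarrow$(ii).
Let a salient pair $(\Gamma,\rhd)$ explain $c$.
Name the items $1,\dots,n$ so that $n\rhd\dots\rhd1$, and let $U_z$ be the function that Lemma~\ref{L} gives for $Z=\{z,\dots,n\}$.
Take a menu $A$, and let $z=\min A$.
The lemma provides $B$ with $A\subseteq B\subseteq\{z,\dots,n\}$ and $c(B)=\argmax_{x\in A}U_z(x)$.

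Both the worst item $z$ of $B$ and the chosen item $c(B)$ belong to $A$.
By Definition~\ref{Dsal} and \eqref{E2}, removing an item of $B\setminus A$ changes neither of them.
Repeating this until $A$ is reached, we obtain $c(A)=c(B)$.
Thus
\begin{equation}\label{E3}
c(A)=\argmax_{x\in A}U_{\min A}(x)\qquad\text{for all }A\in\X,
\end{equation}
which is (ii) with $1\gg\dots\gg n$.

\smallskip
(ii)$\Rightarrow$(i).
Name the items so that $1\gg\dots\gg n$; then \eqref{E3} holds.
Put $u(x)=x$, $v(x)=-x$, $K=1+\sum_{x,z\in X}|U_z(x)|$, and
\begin{equation}\label{EW}
W(s,t)=\exp\Big(K(s+t)+\sum_{x,z\in X}U_z(x)\,\max\big\{0,\ 1-|s-x|-|t-(z-x)|\big\}\Big).
\end{equation}
Raising $s$ or $t$ by $h>0$ adds $Kh$ to the first term of the exponent, and changes the sum by at most $(K-1)h$ in absolute value.
So $W$ is positive and strictly increasing in each argument.

Distinct pairs $(x,z)$ give distinct points $(x,z-x)$ of $\mathbb Z^2$.
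At the point $(x,z-x)$, therefore, the summand indexed by $(x,z)$ equals $U_z(x)$ and all the others vanish.
For a menu $A$ with $\min A=z$ and any $x\in A$, it follows that
\[
W\Big(u(x),\,v(x)-\max_{y\in A}v(y)\Big)=W(x,z-x)=\exp\big(Kz+U_z(x)\big).
\]
By \eqref{E3}, the only maximizer of this expression on $A$ is $c(A)$.\qed

\proofof{Theorem~\ref{T3}}
If $\rhd$ rationalizes $c$, take $\Gamma(A)=A$ for all $A$.
Then $(\Gamma,\rhd)$ is selective and explains $c$.

Conversely, let a selective pair explain $c$, and let $U$ be given by Lemma~\ref{L} for $Z=X$.
For each menu $A$ there is $B\supseteq A$ with $c(B)=\argmax_{x\in A}U(x)\in A$.
By selectivity and \eqref{E2}, the items of $B\setminus A$ can be removed one at a time without changing the choice.
Hence $c(A)=\argmax_{x\in A}U(x)$, and the order represented by $U$ rationalizes $c$.\qed

\proofof{Theorem~\ref{T4}}
We prove the second assertion, which implies the first.
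Fix $\rhd$.
For a menu $A$ with $|A|\geq2$, write $y=\max(A,\rhd)$ and $x=c(A\setminus y)$.
If $(\Gamma,\rhd)$ explains $c$, then the top item of a menu is noticed exactly when it is chosen.
For such a pair, condition (b) of Definition~\ref{Dcom} therefore reads
\begin{equation}\label{E4}
c(A)=y\iff c(xy)=y.
\end{equation}

\textit{\textbf{Only if part.}}
Let $\rhd$ list rationalize $c$, and take $\Gamma=\Gamma_\rhd$.
Since $c(A)=c(xy)$, condition \eqref{E4} holds.
By \eqref{E1}, condition (a) will follow once we show that
\[
w\in A\ \text{ and }\ w\rhd c(A)\quad\Longrightarrow\quad c(A\setminus w)=c(A).
\]
We use induction on $|A|$, the case $|A|=1$ being vacuous.
Since $y\unrhd w\rhd c(A)$, the item $c(A)=c(xy)$ is not $y$, so it is $x$.
This settles the case $w=y$.
If $w\neq y$, then $w\in A\setminus y$ and $w\rhd x=c(A\setminus y)$, so the induction hypothesis gives $c(A\setminus\{w,y\})=x$.
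As $y$ is still the top item of $A\setminus w$, list rationality yields $c(A\setminus w)=c(xy)=c(A)$.

\textit{\textbf{If part.}}
Let a competitive pair $(\Gamma,\rhd)$ explain $c$.
If $c(A)=y$, then $c(xy)=y$ by \eqref{E4}.
Otherwise $y\notin\Gamma(A)$, so (a) gives $c(A)=c(A\setminus y)=x$, while \eqref{E4} gives $c(xy)=x$.
In both cases $c(A)=c(xy)$.\qed

\end{document}
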